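# A short analysis of decentralized orthogonal iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kempe and McSherry showed that the nodes of a network can compute the top $k$ eigenvectors of its symmetric weighted adjacency matrix by communicating only with their neighbors. Their guarantee assumes that the triangular factors arising in the iteration have bounded inverses, and it measures communication by the mixing time of a reversible Markov chain, which we take in the weighted $\ell_2$ sense that their argument requires. The proof follows the error through a Gram matrix, its Cholesky factor, and the inverse of that factor, using perturbation theorems of Stewart and Wedin.

We give a short proof of the same theorem, with explicit constants, that needs none of these perturbation bounds. A trace computation shows that decentralized orthonormalization is accurate for every input of full rank, however badly conditioned. It then suffices to follow subspaces instead of bases, and the growth of the error is controlled by one elementary inequality.

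*Keywords:* Eigenvectors; Orthogonal iteration; Push-Sum; Cholesky factorization; Decentralized algorithm

## 1. Introduction

The leading eigenvectors of a network reveal its clusters, its bottlenecks, and its important nodes. In a large network, however, often nobody holds the whole adjacency matrix, and each participant knows only its own row. One would then like the participants to find the eigenvectors together, each learning its own coordinates.

Kempe and McSherry [8] achieved this by simulating Orthogonal Iteration, which repeatedly multiplies $k$ vectors by the matrix and orthonormalizes them. Multiplication is a local operation. Orthonormalization needs the inner products of the vectors, which the nodes estimate with the Push-Sum protocol of [7]. The estimates differ from node to node, so each node applies a different change of basis to its own coordinates. A common change of basis would be harmless, but differing ones move the subspace. Bounding this movement is the main difficulty in the analysis.

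### 1.1. Our contributions

We reprove the main theorem of [8], stated below as Theorem 1. Like the original, it concerns a symmetric matrix and an ergodic reversible chain, and it assumes a bound on the inverses of the triangular factors. We keep the outer plan of [8]: compare with the centralized algorithm, let the difference grow geometrically, and run Push-Sum long enough to compensate.

The simplification lies in the analysis of one iteration. In [8], the two executions are compared matrix by matrix: the Gram matrices, their estimates, the Cholesky factors, the inverses, and finally the new bases. We replace this chain by three observations.

1. Push-Sum adds positive semidefinite matrices with coefficients close to 1. Every node therefore obtains the correct quadratic form up to a small *relative* error.
2. Consequently, each node's output differs from its row of an exactly orthonormal basis by a triangular factor that is nearly an isometry. The trace of such a factor forces it to be close to the identity.
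3. Exact orthonormalization does not change a subspace. Errors from earlier iterations thus pass only through the multiplication, and the Cholesky factors of the two executions never have to be compared.

Only textbook linear algebra and probability are used. We also prove the mixing estimate and the convergence of the centralized algorithm; the latter is quoted without proof in [8].

### 1.2. Related work

The closest work is [8] itself, and we know of no other proof of its theorem. Raja and Bajwa [10] and Gang, Xiang, and Bajwa [4] give related analyses for a matrix that is a sum of locally held matrices. In that setting, each node normalizes whole vectors on its own. An algorithm with distributed rows is also proposed in [4], without a convergence proof. Mallmann-Trenn, Musco, and Musco [9] use local Cholesky factors at the end of an asynchronous algorithm, and appeal to the stability of the factorization.

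Hardt and Price [6] analyze the power method under additive noise by following angles between subspaces, and Aguié, Even, and Massoulié [1] treat an accelerated version. We share their subspace viewpoint. Their theorems assume that the noise is small compared with the eigenvalue gap, so applying them here would still require a bound on the disagreement between nodes.

Several of our ingredients have precedents. Reducing the perturbation of a Cholesky factor to a perturbation of the identity is standard; see Stewart [13] and Edelman and Mascarenhas [3]. That literature has sharper estimates than our trace bound, which gives up a square root in exchange for a very short proof. Randomized Cholesky QR [2] also exploits a relative approximation of the Gram matrix. The mixing estimate in Lemma 5 is classical [11], and a version of it appears in [8]. Theorem 4 is classical as well [5], and its tail bound is proved by a device of Sankar, Spielman, and Teng [12].

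## 2. The algorithm

We recall the algorithm of [8]. Let $A=(a_{ij})$ be the real symmetric weighted adjacency matrix of a network with $n$ nodes, and let $1\le k<n$. The $i$th row of an $n\times k$ matrix $V$ is written $V_i$ and is stored at node $i$. All QR and Cholesky factors $R$ are upper triangular with positive diagonal.

### 2.1. Orthogonal iteration

The centralized algorithm starts from an $n\times k$ matrix $Q^{(0)}$ whose column span is a uniformly random $k$-dimensional subspace. For instance, the entries may be independent standard Gaussians. In each iteration, it takes the current matrix $Q$, computes the QR factorization $AQ=UR$, and continues with $U$.

### 2.2. Decentralized orthonormalization

If $V=UR$, then $R$ is also the Cholesky factor of $V^TV=\sum_j V_j^TV_j$. To estimate this sum, the nodes use the transition matrix $B=(b_{ij})$ of an ergodic reversible Markov chain on the network, and one distinguished node $\hat\imath$.

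**Algorithm 1.** One iteration of DecentralizedOI, at node $i$.

1. Form $V_i=\sum_j a_{ij}Q_j$.
2. Initialize $S_i=V_i^TV_i$. Initialize $w_i$ to 1 if $i=\hat\imath$, and to 0 otherwise.
3. (Push-Sum.) For $m$ synchronous steps, replace $(S_i,w_i)$ by $\sum_j b_{ji}(S_j,w_j)$.
4. Compute the Cholesky factorization $K_i=R_i^TR_i$ of $K_i=S_i/w_i$.
5. Replace $Q_i$ by $V_iR_i^{-1}$.

Let $\pi$ be the stationary distribution of $B$. The mixing time $\tau_{\rm mix}$ is the least integer $r\ge1$ such that

$$\sum_j\pi_j\left(\frac{(B^r)_{ij}}{\pi_j}-1\right)^2\le\frac14\qquad\text{for all } i. \tag{1}$$

The theorem of [8] assumes that $\|R^{-1}\|_2$ stays below a number $c$. Its proof takes $R$ from the centralized execution, while its pseudocode uses the same letter for the nodes' factors. We allow both meanings, and say that *the inverse factors are bounded by $c$* for $t$ iterations if at least one of the following holds.

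- (a) In each of the first $t$ centralized iterations from $Q^{(0)}$, the factor $R$ is invertible and $\|R^{-1}\|_2\le c$.
- (b) In each of the first $t$ decentralized iterations from $Q^{(0)}$, the factors $R_i$ are invertible and $\|R_i^{-1}\|_2\le c$.

**Theorem 1.** *Let $A$ be symmetric, with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_n|$, and let $P$ be the orthogonal projection onto the span of its first $k$ eigenvectors. Let $t\ge1$, $\epsilon,p\in(0,1)$, and $c\|A\|_2\ge1$. Run DecentralizedOI from a uniformly random subspace, with*

$$m\ \ge\ 8\,t\,\tau_{\rm mix}\log_2\frac{2kc\|A\|_2}{\epsilon}$$

*steps of Push-Sum per iteration. With probability at least $1-p$, the following holds. If the inverse factors are bounded by $c$ for $t$ iterations, then the first $t$ iterations are well defined, and the orthogonal projection $P'$ onto the span of the output satisfies*

$$\|P-P'\|_2\ \le\ \frac{3\sqrt{kn}}{p}\left|\frac{\lambda_{k+1}}{\lambda_k}\right|^t+\epsilon^{4t}.$$

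**Remark 2** *(Comparison with the statement in [8]).* Taking $p=\sqrt{k/n}/C$ for a constant $C\ge1$ gives the bound $O(|\lambda_{k+1}/\lambda_k|^t\,n)+3\epsilon^{4t}$ of [8], where "high probability" is left unquantified. Randomness enters only through the centralized bound, so any probability guarantee for that bound carries over unchanged. The factor 2 in the logarithm and the normalization $c\|A\|_2\ge1$ both occur in the proof in [8].

One point needs a correction. The definition of $\tau_{\rm mix}$ in [8] is printed with an unweighted Euclidean norm, but its use in Lemma 7 there requires the weighted norm (1). The unweighted version cannot work. For the walk on an $n$-cycle that moves left, moves right, or stays with equal probabilities, it gives a mixing time of at most 2 for all $n$, yet some $w_i$ is zero whenever $m<\lfloor n/2\rfloor$.

**Remark 3** *(Norms and distances).* From now on, $\|\cdot\|$ denotes the Euclidean norm or its operator norm, and $\|\cdot\|_F$ the Frobenius norm. For subspaces $X,Y$ with orthogonal projections $P_X,P_Y$, we use the metric $d(X,Y)=\|P_X-P_Y\|$. If $\dim X=\dim Y$, then [5, Section 2.6]

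$$d(X,Y)=\max_{x\in X,\ \|x\|=1}\operatorname{dist}(x,Y). \tag{2}$$

For arbitrary subspaces, if the maximum in (2) is less than 1, then $P_Y$ is injective on $X$, so $\dim Y\ge\dim X$.

## 3. Analysis

The two terms in Theorem 1 are the error of the centralized algorithm and the distance between the two executions. We begin with the classical bound on the first. Sections 3.1 and 3.2 bound the second.

**Theorem 4.** *Suppose that $\lambda_k\neq0$. Let $E$ be the span of the first $k$ eigenvectors, and $X_t$ the column span of $A^tQ^{(0)}$. With probability at least $1-p$,*

$$d(E,X_t)\le \frac{3\sqrt{kn}}{p}\left|\frac{\lambda_{k+1}}{\lambda_k}\right|^t.$$

**Proof.** Only the span of $Q^{(0)}$ matters, so we may take its entries to be independent standard Gaussians in an orthonormal eigenbasis of $A$. In this basis, write $A=\operatorname{diag}(\Lambda_1,\Lambda_2)$ and $Q^{(0)}=\binom{G_1}{G_2}$, with $\Lambda_1,G_1$ of size $k\times k$. Almost surely $G_1$ is invertible; put $M=G_2G_1^{-1}$. Then $X_t$ consists of the vectors $(x,\ \Lambda_2^tM\Lambda_1^{-t}x)$, and $E$ of the vectors $(x,0)$. By (2), $d(E,X_t)\le|\lambda_{k+1}/\lambda_k|^t\|M\|$.

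To bound $\|M\|$, let $z\in\mathbb R^k$ be an independent standard Gaussian vector. Its component along a top right singular vector of $M$ has absolute value at least 1 with probability more than $0.3$, and in that case $\|Mz\|\ge\|M\|$.

The length of the first column of $G_1^{-1}$ is the reciprocal of the distance from the first row of $G_1$ to the span of the other rows. It is therefore distributed as $1/|g|$, with $g$ standard normal. By rotation invariance, $\|Mz\|$ is distributed as $\|z\|\|z'\|/|g|$, where $z'\in\mathbb R^{n-k}$ is standard Gaussian and $z,z',g$ are independent. The density of $|g|$ is below $0.8$, so

$$0.3\Pr[\|M\|\ge y]\le\Pr[\|Mz\|\ge y]\le\frac{0.8\,\mathbb E[\|z\|\|z'\|]}{y}\le\frac{0.8\sqrt{kn}}{y}.$$

Now take $y=3\sqrt{kn}/p$. □

### 3.1. Analysis of Push-Sum

We view each estimate $K_i$ as a quadratic form, and bound its relative error.

**Lemma 5.** *Let $m\ge\ell\,\tau_{\rm mix}$ for an integer $\ell\ge2$, and put $\delta=3\cdot2^{-\ell}$. After Push-Sum, all $w_i$ are positive, and for every node $i$ and every $x\in\mathbb R^k$,*

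$$(1+\delta)^{-1}\|Vx\|^2\ \le\ x^TK_ix\ \le\ (1+\delta)\|Vx\|^2. \tag{3}$$

**Proof.** Write $\tau=\tau_{\rm mix}$, $h_r(i,j)=(B^r)_{ij}/\pi_j-1$, and $H_r=\max_{i,j}|h_r(i,j)|$. By reversibility, $h_r$ is symmetric. Since $B$ is stochastic and $\pi$ is stationary,

$$h_{r+1}(i,j)=\sum_u b_{iu}h_r(u,j),\qquad h_{\tau+r}(i,j)=\sum_u\pi_u\,h_\tau(i,u)\,h_r(u,j).$$

The first identity shows that $H_r$ is nonincreasing. The second, with Cauchy–Schwarz and (1), gives $H_{2\tau}\le1/4$ and $H_{\tau+r}\le H_r/2$. Hence $H_m\le2^{-\ell}$.

After $m$ steps, $w_i=(B^m)_{\hat\imath i}>0$ and $S_i=\sum_j(B^m)_{ji}V_j^TV_j$. Therefore,

$$x^TK_ix=\sum_j\frac{1+h_m(j,i)}{1+h_m(\hat\imath,i)}\,(V_jx)^2 .$$

Each coefficient, and its reciprocal, is at most $(1+2^{-\ell})/(1-2^{-\ell})\le1+\delta$. □

### 3.2. Error of Orthogonal Iteration

The next lemma is the center of the proof. It compares the nodes' output with the exact orthonormalization of *their own* matrix $V$. The conditioning of $V$ plays no role.

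**Lemma 6.** *Let $V$ have rank $k$ and QR factorization $V=UR$, and suppose that (3) holds. Then all factors $R_i$ exist, and the matrix $Q'$ with rows $V_iR_i^{-1}$ satisfies $\|Q'-U\|_F\le k\sqrt{2\delta}$.*

**Proof.** By (3), $K_i$ is positive definite, so $R_i$ exists. The matrix $T_i=RR_i^{-1}$ is upper triangular with positive diagonal, and $Q'_i=U_iT_i$. Substituting $x=R_i^{-1}y$ in (3) gives

$$(1+\delta)^{-1}\|y\|^2\le\|T_iy\|^2\le(1+\delta)\|y\|^2\qquad\text{for all }y.$$

The upper bound implies $\|T_i\|_F^2\le k(1+\delta)$. The diagonal entries of $T_i$ are positive eigenvalues, so by the lower bound each is at least $(1+\delta)^{-1/2}\ge1-\delta/2$. Thus,

$$\|T_i-I\|_F^2=\|T_i\|_F^2-2\operatorname{tr}T_i+k\le k(1+\delta)-k(2-\delta)+k=2k\delta .$$

Summing over the rows, $\|Q'-U\|_F^2=\sum_i\|U_i(T_i-I)\|^2\le2k\delta\,\|U\|_F^2=2k^2\delta$. □

It remains to see how much a multiplication by $A$ can separate two subspaces.

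**Lemma 7.** *Let $X,Y$ have dimension $k$, and let $b>0$. Suppose that $\|Ax\|\ge\|x\|/b$ holds on at least one of the two subspaces, and that $b\|A\|\,d(X,Y)<1$. Then $AX$ and $AY$ have dimension $k$, and $d(AX,AY)\le b\|A\|\,d(X,Y)$.*

**Proof.** By symmetry, assume that the inequality holds on $X$. Then $\dim AX=k$, and each unit vector of $AX$ has the form $Ax$ with $x\in X$ and $\|x\|\le b$. Its distance from $AP_Yx\in AY$ is $\|A(P_X-P_Y)x\|\le b\|A\|\,d(X,Y)$. Remark 3 now gives the remaining claims. □

**Proof of Theorem 1.** Put $\kappa=2c\|A\|\ge2$. We apply Lemma 5 with $\ell=\lfloor m/\tau_{\rm mix}\rfloor\ge 8$, and write $\eta=k\sqrt{2\delta}$. By the choice of $m$,

$$\eta^2=6k^2\,2^{-\ell}\le12k^2\Big(\frac{\epsilon}{k\kappa}\Big)^{8t}\le\frac{\epsilon^{8t}}{\kappa^{2t}}.$$

So $\kappa^t\eta\le\epsilon^{4t}<1$. In particular, $\eta\le1/2$ and $\delta\le1/8$.

Suppose that the inverse factors are bounded by $c$. Let $Q^{(s)}$ be the matrix held by the nodes after $s$ iterations, $Y_s$ its column span, and $X_s$ the column span of $A^sQ^{(0)}$. We show by induction on $s\le t$ that $Q^{(s)}$ is defined, that both spaces have dimension $k$, and that

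$$d(X_s,Y_s)\le(\kappa^s-1)\,\eta. \tag{4}$$

This holds for $s=0$. Let $s\ge1$ and $V=AQ^{(s-1)}$.

*Multiplication.* We claim that $X_s$ and $AY_{s-1}$ have dimension $k$, and that

$$d(X_s,AY_{s-1})\le\kappa\,d(X_{s-1},Y_{s-1}). \tag{5}$$

For $s=1$, the two spaces coincide, and they have dimension $k$ because the first factor $R$ or $R_i$ is invertible. For $s\ge2$, the right-hand side of (5) is below $\kappa^t\eta<1$. The claim then follows from Lemma 7 with $b=2c$, once we check its lower bound on $A$.

In case (a), the centralized algorithm holds an orthonormal basis $Z$ of $X_{s-1}$, and $\|AZx\|=\|Rx\|\ge\|Zx\|/c$. In case (b), Lemma 6 for the preceding iteration gives $\|Q^{(s-1)}\|\le1+\eta\le3/2$, so by (3),

$$\|AQ^{(s-1)}x\|\ge\frac{\|R_ix\|}{\sqrt{1+\delta}}\ge\frac{\|x\|}{c\sqrt{1+\delta}}\ge\frac{\|Q^{(s-1)}x\|}{2c}.$$

*Orthonormalization.* Since $V$ has rank $k$, Lemma 6 shows that $Q^{(s)}$ is defined and that $\|Q^{(s)}-U\|\le\eta$ for an orthonormal basis $U$ of $AY_{s-1}$. Every unit vector $Ux$ of $AY_{s-1}$ is thus within $\eta$ of $Q^{(s)}x\in Y_s$. By Remark 3, $\dim Y_s=k$ and $d(AY_{s-1},Y_s)\le\eta$. Together with (5), this gives

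$$d(X_s,Y_s)\le\kappa(\kappa^{s-1}-1)\eta+\eta\le(\kappa^s-1)\eta,$$

which completes the induction.

By (4), $d(X_t,Y_t)\le\epsilon^{4t}$. Also $\lambda_k\ne0$, because $\dim X_1=k$. The theorem follows from Theorem 4 and $\|P-P'\|\le d(E,X_t)+d(X_t,Y_t)$. □

## 4. Conclusions

We have proved the theorem of Kempe and McSherry by separating the error created in an iteration from the error inherited from earlier ones. The first depends only on $k$ and on how well the chain has mixed. The square root lost in bounding it costs only a constant factor in the number of Push-Sum steps. The second is a matter of how $A$ acts on subspaces, and this is the only place where the size of $c$ matters.

The argument uses Push-Sum only through inequality (3). Any protocol that gives each node a combination of the matrices $V_j^TV_j$ with coefficients sufficiently close to 1 can therefore take its place. It would be interesting to know whether an equally short analysis is possible when the multiplication by $A$ is itself asynchronous.
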